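# A short derivation of the Wadsworth–Tawn representation for multivariate tail probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wadsworth and Tawn described the joint tail of a random vector through regular variation along each ray in exponential margins. They deduced the structure of the decay rate, a conditional limit law, and a rule for extrapolating along rays. We give a simpler proof of this characterization, in any dimension. One comparison inequality gives the shape of the decay rate, and the sign of one limit gives both directions of the convexity criterion. The extrapolation rule and multivariate regular variation follow by moving the threshold, without using the form of the limit law. No theorem on regular variation or convex functions is needed. Examples show that three qualifications which we add to the original statements cannot be omitted.

*Keywords:* angular dependence function; asymptotic independence; multivariate extreme value theory; regular variation

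## 1. Introduction

Extrapolation in multivariate extremes rests on a description of how joint tail probabilities decay. Let $X=(X_1,\dots,X_d)$ have standard exponential margins, so that $X_P=\exp X$ has standard Pareto margins, and write $S(x)=\mathsf P(X>x)$. Operations on vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and $e_i$ is the $i$th unit vector. The classical theory is informative under *strong joint tail dependence*, meaning that

$$\chi:=\lim_{t\to\infty}e^{t}S(t\mathbf 1)>0 .$$

Ledford and Tawn [4, 5] treated faster decay by assuming regular variation along the diagonal. Wadsworth and Tawn [11] made the same assumption on every ray:

$$S(x\log n)=L(n;x)\,n^{-\kappa(x)},\qquad x\in[0,\infty)^d\setminus\{0\},\tag{1.1}$$

where $L(n;x)$ is slowly varying as the real variable $n$ tends to infinity. The restriction $\lambda$ of $\kappa$ to the unit simplex is the *angular dependence function*.

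No statement in [11] is labelled as a theorem. We take its main result to be the characterization derived from (1.1), which has two parts. The first, in Section 2 of [11], comprises Properties 1–4, Propositions 1 and 2, and the construction of scaling functions. The second, in Section 3 of [11], gives a conditional limit law under a further assumption. It leads to multivariate regular variation of a power transform of $X_P$, and to the extrapolation rule

$$\mathsf P\{X\in(t+v)\omega+A\}\sim e^{-v\lambda(\omega)}\,\mathsf P(X\in t\omega+A),\qquad t\to\infty .\tag{1.2}$$

The representation has since been connected to large deviations by de Valk [2], and to limit sets of sample clouds by Nolde and Wadsworth [8]. Two other papers are closer to ours. Murphy-Barltrop, Wadsworth and Eastoe [6] deduce shape constraints on $\lambda$ from the monotonicity and homogeneity of $\kappa$. Siburg [10, Section 5] works with $-\log S$, as we shall, and rederives and extends the conditional limit on the diagonal.

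In this paper we prove both parts of the characterization. Section 2 treats decay rates and Section 3 treats limits. Section 4 compares the proof with earlier ones and gives examples which justify the qualifications in our statements. Section 5 concludes.

## 2. Decay rates

### 2.1. The assumption in additive form

We assume (1.1) throughout, and put $H=-\log S$ and $\kappa(0)=0$. The function $H$ is finite and non-decreasing, with $H(0)=0$. It is continuous because the margins are. By the definition of slow variation, (1.1) says that, as $t\to\infty$,

$$H\{(t+v)x\}-H(tx)\to v\kappa(x),\qquad v\in\mathbb R .\tag{2.1}$$

Take $v=1$ and average over $t=0,\dots,k-1$. The sum telescopes, giving $H(kx)/k\to\kappa(x)$. Since $H(tx)$ is monotone in $t$,

$$H(tx)/t\to\kappa(x).\tag{2.2}$$

### 2.2. Properties of the index

**Proposition 1.** *The function $\kappa$ is non-decreasing and homogeneous of order 1, with $\kappa(e_i)=1$ and*

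$$\max_i x_i\le\kappa(x)\le\kappa(\mathbf 1)\max_i x_i .\tag{2.3}$$

*Under strong joint tail dependence, $\kappa(x)=\max_i x_i$. Under positive upper orthant dependence, $\kappa(x)\le\sum_i x_i$.*

**Proof.** If $0\le x\le cy$ with $c>0$, then $H(tx)\le H(cty)$, so (2.2) gives

$$\kappa(x)\le c\,\kappa(y).\tag{2.4}$$

The case $c=1$ is monotonicity. Applying (2.4) in both directions when $x=cy$ gives homogeneity. Since $H(te_i)=t$, we have $\kappa(e_i)=1$, and (2.3) follows from $x_ie_i\le x\le(\max_jx_j)\mathbf 1$.

If $\chi>0$, then $H(t\mathbf 1)=t+O(1)$, so $\kappa(\mathbf 1)=1$ and the bounds in (2.3) coincide. Positive upper orthant dependence means that $H(x)\le\sum_ix_i$ for $x\ge0$, and this bound passes to the limit (2.2). ∎

Setting $x_i=0$ removes the constraint on $X_i$, so $\kappa$ is consistent across dimensions. Convexity is governed by the inequality

$$S\{t(x+y)\}\ge S(tx)\,S(ty).\tag{2.5}$$

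**Proposition 2.** *If, for each $x,y\ge0$, inequality (2.5) holds for arbitrarily large $t$, then $\kappa$ and $\lambda$ are convex. Conversely, if $\lambda$ is strictly convex and $x,y\ge0$ are not proportional, then (2.5) holds for all sufficiently large $t$.*

**Proof.** Write $x=\alpha p$ and $y=\beta q$ with $\alpha,\beta>0$. By (2.2),

$$\frac1t\log\frac{S\{t(x+y)\}}{S(tx)S(ty)}\to\alpha\kappa(p)+\beta\kappa(q)-(\alpha+\beta)\,\kappa\Big(\frac{\alpha p+\beta q}{\alpha+\beta}\Big).\tag{2.6}$$

Under the first hypothesis the limit is always non-negative, which is the definition of convexity. Under the second, take $p$ and $q$ in the simplex. They are distinct, so the limit is positive. ∎

In the same way, (2.2) shows that $\lambda(\omega)<1$ implies $S(t\omega)>e^{-t}$ for all large $t$. This is the partial converse in [11] to the last assertion of Proposition 1.

### 2.3. Scaling functions

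From now on, fix $\omega$ in the simplex and abbreviate $\lambda(\omega)$ to $\lambda$, which is positive by (2.3). The function $h(t)=H(t\omega)$ increases continuously from $0$ to $\infty$, though perhaps not strictly. Let $\tau(s)$ be the least $t\ge 0$ with $h(t)=s$, and define

$$a(n)=\exp\tau(\log n),\qquad b(n)=a(n^\lambda).$$

By construction, $\mathsf P\{X_P>a(n)^\omega\}=n^{-1}$ and $\mathsf P\{X_P>b(n)^\omega\}=n^{-\lambda}$.

**Proposition 3.** *The functions $a$ and $b$ are regularly varying, with indices $1/\lambda$ and $1$.*

**Proof.** Fix $c,v\in\mathbb R$. As $s\to\infty$ we have $\tau(s)\to\infty$, so (2.1) gives

$$h\{\tau(s)+v\}-h\{\tau(s+c)\}\to v\lambda-c .\tag{2.7}$$

Since $h$ is monotone, $\tau(s+c)-\tau(s)$ is eventually below any $v>c/\lambda$ and above any $v<c/\lambda$. It therefore tends to $c/\lambda$, which gives both assertions. ∎

## 3. Multivariate limits

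### 3.1. Assumptions

Wadsworth and Tawn [11] consider the following two settings, with $d=2$.

**(A)** The function $\kappa$ is differentiable at $\omega$, relative to $[0,\infty)^d$, with gradient $(\kappa_1,\dots,\kappa_d)$. Moreover, $L(n;\omega+z/\log n)/L(n;\omega)\to1$ for every $z\ge0$.

**(B)** The ray is $\omega=\mathbf 1/d$, and standard multivariate regular variation holds. That is, $\mathsf P(X_P>ny)/\mathsf P(X_P>n\mathbf 1)\to\Lambda(y)$ on $(0,\infty)^d$, with $\Lambda$ homogeneous.

Let $\pi_t$ be the law of $X-t\omega$ given $X>t\omega$, viewed on the compact space $K=[0,\infty]^d$.

We use two standard facts [1, Theorems 2.1 and 5.1]. First, every sequence of probability measures on a compact metric space has a weakly convergent subsequence. Second, if $\mu_k\to\mu$ weakly, then $\liminf\mu_k(A)\ge\mu(A)$ for open $A$, $\limsup\mu_k(A)\le\mu(A)$ for closed $A$, and $\mu_k(A)\to\mu(A)$ for Borel $A$ with $\mu(\partial A)=0$.

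### 3.2. Conditional limits

**Proposition 4.** *Under (A) or (B), there is a continuous function $G$ such that*

$$S(t\omega+z)/S(t\omega)\to G(z),\qquad z\in[0,\infty)^d .\tag{3.1}$$

*Under (A), $G(z)=\exp(-\sum_i\kappa_iz_i)$. Whenever (3.1) holds with $G$ continuous, $\pi_t$ converges weakly on $K$ to a law $\pi$ with $\pi\{(z,\infty]\}=G(z)$.*

**Proof.** Put $R=H-\kappa$, so that $L(e^t;x)=e^{-R(tx)}$. Under (A), $R(t\omega+z)-R(t\omega)\to0$. Hence

$$H(t\omega+z)-H(t\omega)=t\{\kappa(\omega+z/t)-\kappa(\omega)\}+o(1)\to\sum_i\kappa_iz_i .\tag{3.2}$$

Under (B), (3.1) holds with $G(z)=\Lambda(e^z)$. This is continuous because $\Lambda$ is monotone and homogeneous.

Now let $\pi$ be a weak limit of $\pi_t$ along some sequence $t\to\infty$. For $z\ge0$ and $\varepsilon>0$,

$$G(z+\varepsilon\mathbf 1)\le\pi\{[z+\varepsilon\mathbf 1,\infty]\}\le\pi\{(z,\infty]\}\le G(z),$$

so $\pi\{(z,\infty]\}=G(z)$. As $G(0)=1$, the law $\pi$ is carried by $(0,\infty]^d$, where these orthants determine it. All subsequential limits thus agree, and compactness gives convergence. ∎

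Under (A), the limiting excesses are therefore independent exponential variables with rates $\kappa_i\ge0$, where rate zero means a unit mass at infinity. On the Pareto scale the limiting survivor function is $\prod_iy_i^{-\kappa_i}$, which is homogeneous of order $-\sum_i\kappa_i$. If $\pi$ has no mass at infinity, the convergence also holds on $(0,\infty)^d$.

### 3.3. Extrapolation and multivariate regular variation

The remaining conclusions do not depend on the form of $G$, so one argument covers both settings.

**Proposition 5.** *Suppose that (3.1) holds with $G$ continuous. Let $A\subset K$ be Borel and let $v\ge0$.*

1. *If $\pi(\partial A)=0$, then $n\mathsf P\{X-\omega\log a(n)\in A\}\to\pi(A)$.*
2. *If also $\pi(A)>0$, then the extrapolation rule (1.2) holds.*
3. *If $A\subset(0,\infty]^d$, then $\pi(v\omega+A)=e^{-v\lambda}\pi(A)$.*
4. *If all $\omega_i>0$, then the limit (3.1) exists for every $z\in\mathbb R^d$, and satisfies $G(z+v\omega)=e^{-v\lambda}G(z)$.*

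**Proof.** The margins are continuous, so $\mathsf P(X\in t\omega+A)=S(t\omega)\pi_t(A)$. Apply this at the threshold $t+v$, for any real $v$. If $\pi_t(A)\to\pi(A)$, then (2.1) gives

$$\frac{\mathsf P\{X\in(t+v)\omega+A\}}{S(t\omega)}=\frac{S\{(t+v)\omega\}}{S(t\omega)}\,\pi_{t+v}(A)\to e^{-v\lambda}\pi(A).\tag{3.3}$$

Part 1 is (3.3) with $v=0$ and $t=\log a(n)$. Part 2 is (3.3) divided by its case $v=0$.

Taking $A=(z,\infty]$ with $z\ge0$ shows that the limit (3.1) exists at $z+v\omega$ and equals $e^{-v\lambda}G(z)$. This proves part 3 for orthants, and hence for Borel sets. It also proves part 4, since in that case every point of $\mathbb R^d$ has the form $z+v\omega$ with $z\ge0$ and $v$ real. ∎

To recover the formulation in Section 3.3 of [11], suppose that all $\omega_i>0$, and put $W=X_P^{1/\omega}$ and $\phi(z)=e^{z/\omega}$. Then $\phi$ is a homeomorphism of $K$ onto $[1,\infty]^d$, and

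$$W/n=\phi(X-\omega\log n),\qquad \phi(z+v\omega)=e^v\phi(z).$$

With $\pi^*=\pi\circ\phi^{-1}$, Propositions 4 and 5 now read as follows.

- The law of $W/n$ given $W>n\mathbf 1$ converges weakly to $\pi^*$.
- For Borel $B\subset[1,\infty]^d$ with $\pi^*(\partial B)=0$, we have $n\mathsf P\{W/a(n)\in B\}\to\pi^*(B)$.
- If $B$ and $cB$ are Borel subsets of $(1,\infty]^d$, then $\pi^*(cB)=c^{-\lambda}\pi^*(B)$.
- The survivor function of $W$ is multivariate regularly varying with index $-\lambda$.

Under (A), the relation $G(\omega)=e^{-\lambda}$ yields $\sum_i\omega_i\kappa_i=\lambda$. When $d=2$ and $\omega=(w,1-w)$, the derivative of $\lambda$ in $w$ is $\lambda'=\kappa_1-\kappa_2$. The rates are therefore $\kappa_1=\lambda+(1-w)\lambda'$ and $\kappa_2=\lambda-w\lambda'$, as in [11].

## 4. Connections to earlier proofs

### 4.1. Comparison of arguments

The following table shows which steps of the original proof have been replaced.

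| Conclusion | Argument in [11] | Argument here |
|---|---|---|
| Logarithmic limit | Quoted from [9, Proposition 2.6(i)] | A telescoping sum |
| Monotonicity, homogeneity, lower bound, and the case $\chi>0$ | Separate proofs, the last by a chain of conditional probabilities | Inequality (2.4) |
| Convexity and its converse | Subadditivity, [7, Lemma 3.6.1], a separate calculation for $\lambda$, and an estimate involving three slowly varying functions | The sign of (2.6) |
| Scaling functions | Inversion and composition theorems [9, Proposition 2.6(iv), (v)] | The sign of (2.7) |
| Extrapolation and multivariate regular variation | The explicit limit law and Euler's identity under (A), and classical theory under (B) | Relation (3.3) in both cases |

The individual devices are not new. The averaging that gives (2.2) goes back to Cauchy. For $d=2$, inequality (2.4) amounts to the shape constraint in [6, Proposition 3.1], which is deduced there from the results of [11]. Corollary 3.1 of [6] includes the fact that $\kappa(1,1)=1$ forces $\kappa=\max$.

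Calculation (3.2) is that of [11], in the additive form used by Siburg [10, Theorem 5.3], and we claim no simplification of this line. Moving the threshold is the usual way to prove homogeneity of a regular variation limit on the diagonal; see Resnick [9] and Hua and Joe [3]. Relation (3.3) applies it on an arbitrary ray.

### 4.2. Examples

Our statements qualify those of [11] in three ways. Proposition 2 excludes proportional vectors from its converse, Proposition 4 allows mass at infinity, and Proposition 5 requires $\pi(\partial A)=0<\pi(A)$ for (1.2). The following bivariate examples show that the unqualified statements are false.

**Example 1 (Proportional vectors).** Since $\kappa$ is linear on rays, the strict convexity assumed in [11, Proposition 1] can only refer to $\lambda$. Let $Y$ have the inverted logistic survivor function $e^{-\|x\|}$, where $\|\cdot\|$ is the Euclidean norm. Let $E$ be an independent standard exponential variable. Put $X=E\mathbf 1$ if $E\le1$, and $X=\mathbf 1+Y$ otherwise.

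The margins are standard exponential, and $H(x)=1+\|x-\mathbf 1\|$ for $x\ge\mathbf 1$. On every ray $H(tx)-t\|x\|$ converges, so (1.1) holds with $\kappa(x)=\|x\|$, and $\lambda$ is strictly convex. However,

$$H(2t\mathbf 1)-2H(t\mathbf 1)=\sqrt2-1>0,\qquad t\ge1 .$$

Thus (2.5) fails at $x=y=\mathbf 1$ for every $t\geq1$.

**Example 2 (A zero rate).** An equal mixture of complete dependence and independence has

$$S(x)=\tfrac12\{e^{-\max(x_1,x_2)}+e^{-x_1-x_2}\},\qquad x\ge 0.$$

Here $\kappa=\max$, and (A) holds at $\omega=(1/3,2/3)$ with gradient $(0,1)$. The first excess escapes to infinity, so there is no weak limit on $(0,\infty)^2$.

The set $A=(0,1)^2$ has $\pi(\partial A)=\pi(A)=0$. For $t\ge3$, the set $t\omega+A$ misses the diagonal and has probability $(1-e^{-1})^2e^{-t}/2$. The extrapolation factor is therefore $e^{-v}$, whereas (1.2) would give $e^{-2v/3}$.

**Example 3 (A set whose boundary has mass).** Tile the quadrant by half-open squares with rational corners, whose side lengths tend to zero at infinity. Let $Y$ have independent standard exponential components. When $Y$ lies in the square with lower left corner $(p,q)$, put $X=(Y_1,\,q+Y_1-p)$.

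Given the square, $Y_1-p$ and $Y_2-q$ have the same law, so $X$ has standard exponential margins. Since $X$ and $Y$ lie in the same square, $H(x)-x_1-x_2\to0$ as $\|x\|\to\infty$ in the quadrant. Hence (1.1) and (A) hold with $\kappa(x)=x_1+x_2$.

Let $\Gamma$ be the countable vector space over $\mathbb Q$ spanned by $1,\log2,\log3,\dots$. Take $\omega=(1/3,2/3)$ and $A=\{z\in(0,\infty)^2:z_2-z_1\notin\Gamma\}$, so that $\pi(A)=1$. As $X_2-X_1$ is rational, $\pi_t(A)$ equals $0$ for $t\in\Gamma$ and $1$ otherwise. Thus (1.2) fails for $v\notin\Gamma$, even along $t=\log n$ with $n$ an integer.

## 5. Discussion

The original arguments are not long, and the gain here is in the number of steps and the theory that they require. The shape of $\kappa$ uses only the logarithmic limit (2.2). The extrapolation rule uses only regular variation on the chosen ray and convergence of the conditional laws. Differentiability of $\kappa$ enters once, in (3.2), to obtain and identify the limit. Proposition 5 therefore also applies when $\kappa$ has a corner but (3.1) still holds with a continuous limit, as in the Marshall–Olkin examples of [10].
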